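\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\QED}{\hspace*{\fill}$\Box$}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\EE}{\mathbb{E}}

\title{\bf A Short Proof of Han's Theorem on Multicasting Correlated Sources over an Acyclic Noisy Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} In 2000, Ahlswede, Cai, Li and Yeung showed that minimum cuts govern the multicast of one source. Han extended this to jointly stationary ergodic finite-alphabet sources on an acyclic network of independent noisy channels. If every capacity may be raised by an arbitrarily small amount, then all sinks can recover all sources exactly when no conditional entropy rate exceeds the corresponding minimum cut. Sufficiency tacitly requires a path, possibly of zero capacity, from each source to each sink; we also settle the case without such paths. We give a short proof of Han's theorem, in which the converse part is a count and the direct part is one application of Markov's inequality. For finite-alphabet channels with the strong converse property, a further argument shows that violating the condition drives the error probability at some sink to one, even if relays are not required to decode.

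{\bf Index terms:} network coding, correlated sources, multicast, entropy rate, capacity function, transmissibility, strong converse

\section{Introduction}

The transmission of correlated sources over a network to a single sink was characterized by Han \cite{han80} in 1980, and the multicast of a single source by Ahlswede, Cai, Li and Yeung \cite{acly} in 2000. Han \cite{han09} then gave one matching condition for several stationary ergodic sources and several sinks on an acyclic noisy network. His own summary of the proof \cite{han10} names joint typicality, a classification of error patterns, Fano's inequality and the strong converse property, in addition to random coding, acyclicity and ergodicity.

This paper proves the same theorem with only the last three of these. The encoders are the usual random maps of Cover \cite{cover} and of \cite{acly}, but they are analysed differently. Say that an edge \emph{merges} two source blocks if its tail can tell them apart and yet sends the same message for both. An edge with $K$ messages does so with probability at most $1/K$. Hence the \emph{product} of the numbers $K$ over all merging edges has mean at most $2^{|E|}$, where $E$ is the edge set. This estimate mentions no cut, no sink and no source distribution. It is all we need to know about the random code, because a decoding error at any sink forces the merging edges to contain a cutset. For the converse we fix the channel noise and count the estimates that a sink can still produce.

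The other proofs known to us treat narrower models. Ho \emph{et al.}\ \cite{ho} prove the direct part for memoryless sources and noiseless links, using random linear codes and edge-disjoint paths. A textbook account of the memoryless noiseless case is \cite[Ch.~20]{egk}. For one sink, Han \cite{han80} and Barros and Servetto \cite{bs} combine Slepian--Wolf coding with network flows. We use no finite field, flow theorem or multiterminal coding theorem. The only outside result needed is the ergodic theorem.

Section \ref{sec:prelim} sets up the model, and Section \ref{sec:main} contains the theorem and its whole proof. Section \ref{sec:ex} gives two examples, the first of which deals with a reachability hypothesis left implicit in \cite{han09}. Section \ref{sec:alt}, which Section \ref{sec:main} does not use, treats a wider class of codes and ends with comments on earlier work. Numbers quoted from \cite{han09} refer to its arXiv version.

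\section{Preliminaries and Notations}\label{sec:prelim}

\qquad{\em A. Communication networks}

A network $\cN=(V,E,C)$ is a finite acyclic directed graph with capacities $C=(c_{ij})_{(i,j)\in E}$, $c_{ij}\ge0$. It has disjoint nonempty sets $\Phi$ of \emph{source nodes} and $\Psi$ of \emph{sink nodes}, and no edge enters $\Phi$. We order the edges so that those entering a node precede those leaving it. The letter $S$ always denotes a nonempty subset of $\Phi$, and $\Sb=\Phi\setminus S$. Logarithms are to base 2, and $u^+=\max(u,0)$.

\qquad{\em B. Sources and channels}

Node $s\in\Phi$ observes a finite-alphabet process $X_s$, and $X_\Phi=(X_s)_{s\in\Phi}$ is stationary and ergodic. For $T\subset\Phi$, let $X_T^n$ be the first $n$ letters of $X_T=(X_s)_{s\in T}$, and $H(X_T)$ its entropy rate. A \emph{block} $\x=(\x_s)_{s\in\Phi}$ is a value of $X_\Phi^n$ with probability $p(\x)>0$. We put
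\[
p(\x|\x_{\Sb})=\frac{p(\x)}{p(\x_{\Sb})},\qquad H(X_S|X_{\Sb})=H(X_\Phi)-H(X_{\Sb}),
\]
where $p(\x_{\Sb})$ is the marginal probability, $p(\x_\emptyset)=1$ and $H(X_\emptyset)=0$.

Edge $(i,j)$ carries a channel $w_{ij}(b|a)$, $a\in A_{ij}^n$, $b\in B_{ij}^n$, with finite alphabets and arbitrary memory. The channels are independent. Thus we may regard them as random maps from inputs to outputs, independent of each other and of the source; we call these maps the \emph{noise}. The capacity $c_{ij}$ is the supremum of the rates $R\ge 0$ at which $\lfloor2^{nR}\rfloor$ messages can be sent with maximum error probability tending to 0. The strong converse property, assumed throughout \cite{han09}, is needed only in Section \ref{sec:alt}.

\qquad{\em C. Encoding and decoding}

We use the codes of \cite{han09}. Given rates $R_{ij}$ and a small $\delta>0$, edge $(i,j)$ has
\[
K_{ij}=\lfloor 2^{n(R_{ij}-\delta)}\rfloor
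\]
messages. The \emph{data} $z_i$ of node $i$ is $\x_i$ if $i\in\Phi$. Otherwise it is the (possibly empty) list of messages decoded on the edges entering $i$. Node $i$ sends the message $f_{ij}(z_i)\in\{1,\dots,K_{ij}\}$ over $(i,j)$ by a channel code, whose decoder returns an element of the same set. Sink $t$ computes an estimate $\hat X^n_{\Phi,t}=g_t(z_t)$, with error probability $\lambda_{n,t}=\Pr\{\hat X^n_{\Phi,t}\ne X_\Phi^n\}$.

\begin{definition}[rate achievability]{\rm
Let each edge $(i,j)$ be served by a channel of capacity $R_{ij}$. The rates $(R_{ij})$ are \emph{achievable} if, for every sufficiently small $\delta>0$, there are codes with $\lambda_{n,t}\to0$ for all $t\in\Psi$. \QED}
\end{definition}

\begin{definition}[transmissibility]{\rm
$X_\Phi$ is \emph{transmissible} over $\cN$ if the rates $(c_{ij}+\tau)$ are achievable for every small $\tau>0$. \QED}
\end{definition}

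So each edge is credited with the ``$\tau$-capacity'' $c_{ij}+\tau$, as in \cite[Definition 2.2 and the text after (3.16)]{han09}. The choice of the enlarged channels plays no part in Section \ref{sec:main}. Theorem \ref{th:alt} is a version without enlargement.

\qquad{\em D. The Shannon--McMillan theorem}

\begin{lemma}[McMillan \cite{mcm}]\label{lem:sm}{\rm
For every $S$, $\ -\frac1n\log p(X_\Phi^n|X_{\Sb}^n)\to H(X_S|X_{\Sb})$ in probability.}
\end{lemma}

{\em Proof.} For completeness we recall the classical argument by Markov approximation (cf.\ \cite[Sec.~3.5]{gal}). By subtraction, it is enough to show that $U_n=-\frac1n\log p(Y^n)$ converges in $L^1$ to the entropy rate $H$ for any stationary ergodic finite-alphabet process $Y$. Let $p_k$ be the $k$th order Markov approximation of its law, and put $V_n=-\frac1n\log p_k(Y^n)$.

The ergodic theorem says that time averages of a bounded function converge in $L^1$ to its mean. So $V_n\to H_k$ in $L^1$, where $H_k$ is the entropy of one letter given the preceding $k$. Since $(\log u)^+\le u$,
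\[
\EE(U_n-V_n)^+\le\tfrac1n\,\EE\bigl[p_k(Y^n)/p(Y^n)\bigr]\le\tfrac1n .
\]
As $H_k\downarrow H$, it follows that $\EE(U_n-H)^+\to0$. Together with $\EE U_n\to H$, this gives $\EE|U_n-H|\to0$. \QED

\qquad{\em E. Capacity functions}

An \emph{$S$-cut} is a set $M\subset V$ that contains $S$ and omits at least one sink. Its \emph{cutset} is $E_M=\{(i,j)\in E: i\in M,\ j\notin M\}$. The \emph{capacity function} of the network is
\[
\rho_{\cN}(S)=\min_{S\text{-cuts }M}\ \sum_{(i,j)\in E_M}c_{ij}.
\]

\section{Main Result}\label{sec:main}

\begin{theorem}[Han \cite{han09}]\label{th:main}{\rm
Suppose that each source node is joined to each sink node by a directed path, edges of capacity zero being allowed. Then $X_\Phi$ is transmissible over $\cN$ if and only if
\begin{equation}\label{eq:cond}
H(X_S|X_{\Sb})\le\rho_{\cN}(S)\qquad\text{for all }\emptyset\ne S\subset\Phi .
\end{equation}}
\end{theorem}

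\begin{remark}{\rm
The paths are needed only in the direct part. They are not mentioned in \cite{han09}, but the last step of (3.28) there requires a nonempty cutset. They can always be supplied by adding edges of capacity zero from sources to sinks, which leaves $\rho_{\cN}$ unchanged. Example 1 shows that the statement can fail without them, and gives the exact condition in that case. \QED}
\end{remark}

{\em Proof of Theorem \ref{th:main}}

Let $0<\delta<\tau$ and $K_{ij}=\lfloor2^{n(c_{ij}+\tau-\delta)}\rfloor$. Both parts depend on the size of
\[
\Lambda_S(\x)=K(S)\,p(\x|\x_{\Sb}),\qquad\text{where}\quad K(S)=\min_{S\text{-cuts }M}\ \prod_{(i,j)\in E_M}K_{ij}.
\]
Let $\rho'$ be the capacity function for the capacities $c_{ij}+\tau-\delta$. By Lemma \ref{lem:sm},
\begin{equation}\label{eq:lim}
\tfrac1n\log\Lambda_S(X_\Phi^n)\to\rho'(S)-H(X_S|X_{\Sb})\quad\text{in probability.}
\end{equation}

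{\em 1. Converse part:}

Suppose that (\ref{eq:cond}) fails for $S$. Since $\rho'(S)\le\rho_{\cN}(S)+|E|\tau$, the limit in (\ref{eq:lim}) is negative when $\tau$ is small. Take any code, an $S$-cut $M$ attaining $K(S)$, and a sink $t\notin M$.

Condition on the noise and on $X_{\Sb}^n=\x_{\Sb}$. All sources outside $M$ are now fixed, so the data at the nodes outside $M$ are determined by the messages decoded on $E_M$. Hence $t$ has at most $K(S)$ possible estimates. Each block with $\Lambda_S(\x)\le1/n$ has conditional probability at most $1/(nK(S))$. Therefore
\[
\Pr\{\hat X^n_{\Phi,t}=X_\Phi^n,\ \Lambda_S(X_\Phi^n)\le1/n\}\le1/n .
\]
By (\ref{eq:lim}), $\Lambda_S(X_\Phi^n)\le1/n$ with probability tending to 1. Thus $\max_t\lambda_{n,t}\to1$.

{\em 2. Direct part:}

Suppose that (\ref{eq:cond}) holds. Every $S$-cut has a nonempty cutset, so $\rho'(S)>\rho_{\cN}(S)$ and the limits in (\ref{eq:lim}) are positive. With probability tending to 1, the source block therefore satisfies
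\begin{equation}\label{eq:good}
\Lambda_S(\x)\ge n\qquad\text{for all }S.
\end{equation}
Every edge works below its $\tau$-capacity, so we can give it a channel code with vanishing maximum error probability. The probability that any message is decoded wrongly then tends to 0, uniformly in the maps $f_{ij}$. It remains to treat error-free edges.

Choose all the values $f_{ij}(z)$ independently and uniformly. Let $z_i(\x)$ be the data at $i$ when the block is $\x$. Each sink outputs a most probable block consistent with its data (and anything if there is none). Say that $(i,j)$ \emph{merges} $\x$ and $\x'$ if
\[
z_i(\x)\ne z_i(\x')\quad\text{and}\quad f_{ij}(z_i(\x))=f_{ij}(z_i(\x')),
\]
and let $L(\x,\x')$ be the product of $K_{ij}$ over the merging edges.

Reveal the maps in the order of the edges. Just before $f_{ij}$ is revealed, $z_i(\x)$, $z_i(\x')$ and all earlier factors of $L$ are known. The factor contributed by $(i,j)$ is 1 unless the edge merges, which has conditional probability at most $1/K_{ij}$. Its conditional mean is thus at most 2, and so
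\begin{equation}\label{eq:moment}
\EE\,L(\x,\x')\le2^{|E|}.
\end{equation}
Consequently, for each $\x$, the following sum has mean at most $2^{|\Phi|+|E|}$:
\[
T(\x)=\sum_{S}\ \sum_{\x':\ \x'_{\Sb}=\x_{\Sb}}p(\x'|\x_{\Sb})\,L(\x,\x').
\]

Now let $\x$ satisfy (\ref{eq:good}), and suppose that some sink $t$ outputs $\x'\ne\x$. Put $M=\{i: z_i(\x)\ne z_i(\x')\}$ and $S=M\cap\Phi$. Then $S\neq\emptyset$, $\x'_{\Sb}=\x_{\Sb}$ and $t\notin M$. Every edge of $E_M$ merges $\x$ and $\x'$, so $L(\x,\x')\ge K(S)$. The decoding rule gives $p(\x')\ge p(\x)$. Hence
\[
T(\x)\ \ge\ p(\x'|\x_{\Sb})\,L(\x,\x')\ \ge\ \Lambda_S(\x)\ \ge\ n .
\]
By Markov's inequality this has probability at most $2^{|\Phi|+|E|}/n$. So the probability that some sink errs, averaged over the source and the maps, tends to 0. For each $n$, take maps that do at least as well as the average. \QED

\section{Examples}\label{sec:ex}

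The two examples concern cuts that need care: those crossed by no edge, and those crossed in both directions.

{\em Example 1.} Take one source node, one sink node and no edge. Let the source be $0101\cdots$ or $1010\cdots$ with equal probabilities. It is stationary and ergodic with entropy rate 0, so (\ref{eq:cond}) holds. Yet the sink errs with probability at least $1/2$.

The proof above also decides all such cases. Call $S$ \emph{detached} if some $S$-cut has an empty cutset. With no assumption on paths, $X_\Phi$ is transmissible if and only if (\ref{eq:cond}) holds and
\begin{equation}\label{eq:det}
p(X_\Phi^n|X_{\Sb}^n)\to1\quad\text{in probability for every detached }S.
\end{equation}
For necessity, take a sink outside an $S$-cut with empty cutset. Its estimate $\hat X$ depends only on the noise and on $X_{\Sb}^n$, so it is correct with probability $\EE\,p(\hat X|X_{\Sb}^n)$, where inconsistent estimates contribute 0. If this tends to 1, then (\ref{eq:det}) follows.

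For sufficiency, note that if $p(\x|\x_{\Sb})>1/2$, then no $\x'\ne\x$ satisfies both $\x'_{\Sb}=\x_{\Sb}$ and $p(\x')\ge p(\x)$. So, outside a set of blocks of vanishing probability, the set $S=M\cap\Phi$ in the direct part is not detached. For the sets that are not detached, (\ref{eq:good}) holds as before.

{\em Example 2.} Take a source $s$, relays $u,v$ and a sink $t$. Let $(s,v)$, $(u,v)$ and $(u,t)$ be noiseless binary channels. Let $(s,u)$ and $(v,t)$ emit fair coin tosses $Z_1,Z_2$ whatever their inputs $Y_1,Y_2$ are. The unique minimum cut is $\{s,v\}$, and $(u,v)$ crosses it backwards. If $u$ passes one toss to $v$, and $v$ includes it in $Y_2$, then
\[
I(Y_1Y_2;Z_1Z_2)\ge1,\qquad I(Y_1;Z_1)+I(Y_2;Z_2)=0 .
\]
So independence of the channels does not by itself give the subadditivity used in \cite[(3.12)]{han09}, and a converse by mutual information needs a further argument for such cuts. The count in Section \ref{sec:main} applies to them unchanged, as does the proof in the next section.

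\section{Alternative Coding Model}\label{sec:alt}

The count in Section \ref{sec:main} uses the message sets that belong to the definition of a code in \cite{han09}. We now show that the converse survives without them. In an \emph{unrestricted code}, the data of a non-source node is the list of its raw channel outputs. Its channel inputs, and its estimate if it is a sink, are arbitrary functions of its data. A source node chooses its channel inputs as arbitrary functions of $\x_s$.

A channel of capacity $c$ has the \emph{strong converse property} \cite{vh} if, for each $\eta>0$, the largest average probability of correct decoding among codes with at least $2^{n(c+\eta)}$ messages tends to 0.

\begin{theorem}\label{th:alt}{\rm
In the setting of Section \ref{sec:prelim}, let every $w_{ij}$ have the strong converse property, and use these channels without enlargement.

1) If $H(X_S|X_{\Sb})<\rho_{\cN}(S)$ for all $S$, there are codes with $\lambda_{n,t}\to0$ for all $t\in\Psi$.

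2) If $H(X_S|X_{\Sb})>\rho_{\cN}(S)$ for some $S$, there is a sink $t$ such that $\lambda_{n,t}\to1$ for every sequence of unrestricted codes.}
\end{theorem}

Applied to enlarged channels with the strong converse property and small $\tau$, part 2) gives the converse part of Theorem \ref{th:main} for unrestricted codes. The following lemma provides a substitute for the message set.

\begin{lemma}\label{lem:env}{\rm
Let $w$ be a channel with finite alphabets $A,B$, capacity $c$ and the strong converse property, and let $0<\eta<1$. For all large $n$ there is a function $q\ge0$ on $B^n$ such that
\[
0<\sum_b q(b)\le2^{n(c+\eta)},\qquad \sum_b\bigl(w(b|a)-q(b)\bigr)^+\le\eta\quad\text{for all }a\in A^n .
\]}
\end{lemma}

{\em Proof.} For nonempty $D\subset A^n$ put $F(D)=\sum_b\max_{a\in D}w(b|a)$. Then $F(D)/|D|$ is the average probability that maximum likelihood decoding of the codebook $D$ is correct. Choose $D$ to maximize $F(D)-\eta|D|$, and let $q(b)=\max_{a\in D}w(b|a)$. For every $a$, maximality gives
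\[
\sum_b\bigl(w(b|a)-q(b)\bigr)^+=F(D\cup\{a\})-F(D)\le\eta .
\]
A singleton scores $1-\eta>0$, so $F(D)/|D|>\eta$. For large $n$ the strong converse property then forces $|D|<2^{n(c+\eta)}$. Finally, $\sum_bq(b)=F(D)\le|D|$. \QED

{\em Proof of Theorem \ref{th:alt}:}

1) Repeat the direct part with $K_{ij}=\lfloor2^{n(1-\eta)c_{ij}}\rfloor$. Now $\rho'=(1-\eta)\rho_{\cN}$, so the limits in (\ref{eq:lim}) are positive for small $\eta>0$.

2) Write $H=H(X_S|X_{\Sb})$ and $\rho=\rho_{\cN}(S)$. Let $M$ be an $S$-cut attaining $\rho$, and let $t\notin M$ be a sink. Take $0<\eta<1$ with $\rho+(|E|+1)\eta<H$. For $(i,j)\in E_M$, take $q_{ij}$ from Lemma \ref{lem:env}, and let $\bar q_{ij}$ be $q_{ij}$ normalized to a probability distribution.

Given the block $\x$, an array $(b_{ij})$ of channel outputs has probability $\prod w_{ij}(b_{ij}|a_{ij})$, where each input $a_{ij}$ is determined by $\x$ and the earlier outputs. On $E_M$, replace $w_{ij}$ by $\min(w_{ij},q_{ij})$. This amounts to aborting the transmission at each of these edges with conditional probability at most $\eta$, so it removes total mass at most $|E|\eta$. Each new factor is at most $2^{n(c_{ij}+\eta)}\bar q_{ij}(b_{ij})$. Hence
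\begin{equation}\label{eq:change}
\Pr\{\hat X^n_{\Phi,t}=\x\mid X_\Phi^n=\x\}\le|E|\eta+2^{n(\rho+|E|\eta)}\,Q(\x|\x_{\Sb}),
\end{equation}
where $Q(\cdot|\x_{\Sb})$ is the law of the estimate when every edge of $E_M$ ignores its input and emits an independent sample of $\bar q_{ij}$. This law depends on the block only through $\x_{\Sb}$, because nothing then passes from $M$ to its complement.

Multiply (\ref{eq:change}) by $p(\x)$ and sum over the blocks with $p(\x)\le2^{-n(H-\eta)}p(\x_{\Sb})$. By Lemma \ref{lem:sm}, the other blocks have total probability $o(1)$. Since $\sum_{\x}p(\x_{\Sb})Q(\x|\x_{\Sb})\le1$, we obtain
\[
1-\lambda_{n,t}\le o(1)+|E|\eta+2^{n(\rho+(|E|+1)\eta-H)} .
\]
Let $n\to\infty$ and then $\eta\to0$. \QED

\begin{remark}[earlier work behind Section \ref{sec:main}]{\rm
The random maps and the set of nodes that distinguish two blocks come from \cite{acly}, and are used in \cite{han09}. Those papers bound the probability that this set equals a prescribed cut, and then sum over cuts and sinks; \cite{han09} also counts jointly typical competitors. Here (\ref{eq:moment}) and one Markov inequality replace these steps, and cuts enter only through a deterministic inclusion. Bounding the mean of a product one factor at a time is a standard device, but we have not seen it used for this theorem. Decoding to a most probable block appears in \cite{ho}. Comparing a conditional probability with a number of messages, as $\Lambda_S$ does, is the information-spectrum method of Miyake and Kanaya \cite{mk} for the Slepian--Wolf problem. Our converse is their count, applied across a cut after the noise has been fixed. \QED}
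\end{remark}

\begin{remark}[earlier work behind Section \ref{sec:alt}]{\rm
Lemma \ref{lem:env} takes the place of the capacity formula of Verd\'u and Han \cite{vh}, which \cite{han09} quotes. It is a maximal code argument in the tradition of Feinstein \cite{fein}. The function $F$ and the formula for its increments are used by Barman and Fawzi \cite{bf} to compare greedy codes with a linear programming bound, and the lemma is a close relative of their Lemma 3.2. Passing to a channel that ignores its input is the idea of the meta-converse \cite{ppv}. For memoryless networks, unrestricted codes are treated in \cite{bs} for one sink, and through a separation theorem by Jalali and Effros \cite{je}. Strong converses to the cut-set bound for memoryless networks with independent messages are due to Fong and Tan \cite{ft} and to Kosut and Kliewer \cite{kk}. \QED}
\end{remark}

\end{document}
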